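# Error Bounds for Spiking Neural Networks in the Alexiewicz Topology: Leakage Makes the Optimal Constant Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

Moser and Lunglmayr bound the error propagation through feedforward networks of leaky integrate-and-fire neurons with *reset-to-mod* by a Lipschitz-style inequality in the leaky Alexiewicz norm. We ask how closely any such bound can approach the optimal constant of a given network with rational weights, one input and one output. For zero and for infinite leakage, this constant is an integer that can be computed from the weights. For every leakage in between, a real number greater than 2 is the optimal constant of some network if and only if it is the limit of a computable increasing sequence of rationals. Four layers of fixed widths realize all these numbers. With five layers of fixed widths it is undecidable whether the constant is 0 or at least 2. This persists for inputs of bounded norm whose spikes are at least a fifth of the membrane time constant apart. Consequently, every algorithm that returns valid bounds returns arbitrarily large ones for networks of fixed size that never produce an output spike.

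## 1 Introduction

Spiking neural networks (SNNs) compute with the times and amplitudes of discrete events. Their standard building block is the leaky integrate-and-fire (LIF) neuron, see Gerstner et al. [2014]. Since firing is discontinuous, a small change of the input can create or remove output spikes, and it is important to know how large the resulting error can become.

Moser and Lunglmayr [2023a] identified a suitable geometry for this question. With the *reset-to-mod* re-initialization, a LIF neuron is a quantizer in the leaky Alexiewicz norm. From this they derive a Lipschitz-style bound that holds for all inputs. For one neuron with leakage $\alpha$, its constant is 1 if $\alpha\in\{0,\infty\}$ and lies in $[2,3]$ otherwise. They describe this jump as a resonance and leave its closer analysis open. For networks they apply the bound layer by layer. The quantization view is developed further in Moser and Lunglmayr [2023b, 2024] and Moser et al. [2025]. For LIF encoders with uncertain parameters see Carbajal and Romero [2024].

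A layerwise bound ignores cancellations, so one would like to replace it by the optimal constant of the network, or at least by a comparable quantity. For ReLU networks the analogous task is computationally hard but solvable, see Jordan and Dimakis [2020] and Froese et al. [2025]. We show that for *reset-to-mod* networks with rational weights, one input and one output, it is solvable when $\alpha\in\{0,\infty\}$ and unsolvable otherwise. In the latter case we determine exactly which numbers above 2 occur as optimal constants. The form of this characterization follows Hochman and Meyerovitch [2010], who described the entropies of multidimensional shifts of finite type by one-sided computability.

Undecidability is familiar in neighboring models. Maass [1996] simulates Turing machines by recurrent spiking networks with delays. Closest to our setting, Alsmann and Lange [2025] let a layered state space model check a counter machine run supplied as its input. We use the same plan. Their reduction keeps counters and detected errors in coordinates that do not decay, and evaluates the checks by ReLU networks. From the theory of hybrid automata we borrow the idea of representing counters by durations, including versions that tolerate timing errors [Henzinger and Raskin, 2000] and versions that use rates of both signs within bounded time [Brihaye et al., 2011]. There, the finite control is part of the model.

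The present model has no feedback, delays or biases. All potentials decay at the same rate, and the input may be any real spike train. The main work is to enforce a finite control under these conditions, and to record violations so that neither waiting nor further input can conceal them.

Section 2 recalls the model. Section 3 formulates what a tight bound should achieve, settles $\alpha\in\{0,\infty\}$, and provides the building blocks for positive leakage. Section 4 contains the main results, and Section 5 works through an example. The longer proofs of lemmas are in the appendices.

## 2 Preliminaries

A spike train is a finite sum $\eta=\sum_k c_k\delta_{t_k}$ with real amplitudes and times. We write $\eta(t)$ for its amplitude at $t$, and call $\eta$ *integer* if all amplitudes are integers. Its *trace* and its leaky Alexiewicz norm are

$$\bar\eta(t):=\sum_{t_k\le t}c_ke^{-\alpha(t-t_k)},\qquad \|\eta\|:=\|\eta\|_{A,\alpha}=\max_t|\bar\eta(t)|.$$

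For $\alpha=\infty$ this means $\bar\eta(t)=\eta(t)$.

We normalize the threshold to 1. The potential $u$ of a *reset-to-mod* neuron starts at 0 and decays at rate $\alpha$ between spikes. With $[\,\cdot\,]$ denoting truncation towards zero, its output $o=\mathrm{LIF}(\eta)$ is given by

$$o(t)=[\,u(t^-)+\eta(t)\,],\qquad u(t)=u(t^-)+\eta(t)-o(t).$$

This is the recursion in Appendix C of Moser and Lunglmayr [2023a]. We call $J:=\eta-o$ the *jump train* of the neuron. Its trace is the potential, $\bar J=u$.

**Lemma 1 (Basic Properties).**

- (a) Given $u(t^-)$ and $\eta(t)$, the output $o(t)$ is the unique integer for which $|u(t)|<1$ and $o(t)u(t)\ge0$.
- (b) LIF is odd and leaves integer trains unchanged.
- (c) If $\eta(t)\ge1$ then $u(t)\ge0$. If $\eta(t)\le-1$ then $u(t)\le0$.
- (d) $\|\mathrm{LIF}(\eta)\|\le\|\eta\|$.
- (e) Let $\alpha<\infty$, and let all jumps in $(s,t]$ be integers. Then their sum is $\lceil u(t)\rceil-\lceil u(s)\rceil$, and $u(t)=0$ if and only if $u(s)=0$.

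**Proof.** Statements (a) to (c) follow directly from the definition of truncation. If $o(t)>0$, then $\bar o(t)=\bar\eta(t)-u(t)\le\|\eta\|$. At all other times $\bar o$ drops or decays towards zero. Hence $\bar o\le\|\eta\|$, and oddness gives (d). For (e), note that $u\in(-1,1)$, that decay preserves its sign, and that an integer jump preserves its residue modulo 1. ∎

By (e), the sign of the potential is a memory that does not fade. Under integer inputs it behaves like the stop operator of hysteresis theory [Krasnosel'skii and Pokrovskii, 1989].

A *network* $\Phi$ is a layered feedforward network of these neurons with common $\alpha$, rational weight matrices, one input channel and one output neuron. The input channel is not counted as a layer. The optimal Lipschitz-style constant of $\Phi$ is

$$\gamma_\Phi(\alpha):=\sup_{\eta,\ \nu\neq0}\frac{\|\Phi(\eta+\nu)-\Phi(\eta)\|}{\lceil\|\nu\|\rceil}=\sup_{\eta,\ \|\nu\|\le1}\|\Phi(\eta+\nu)-\Phi(\eta)\|.\tag{1}$$

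The second equality follows by splitting $\nu$ into $\lceil\|\nu\|\rceil$ equal parts. For one neuron with weight 1, this is the constant $\gamma(\alpha)$ of Moser and Lunglmayr [2023a]. Since $|u|<1$, a neuron increases distances by at most 2, which gives an explicit finite upper bound on (1).

Every network is odd. Comparing $\eta$ with $-\eta$, and using the triangle inequality, we obtain

$$2\sup_{\|\eta\|\le1/2}\|\Phi(\eta)\|\ \le\ \gamma_\Phi(\alpha)\ \le\ 2\sup_\eta\|\Phi(\eta)\|.\tag{2}$$

A real number is *left-c.e.* if the set of rationals below it is computably enumerable (c.e.). Equivalently, it is the limit of a computable increasing sequence of rationals. We use three classical facts. Every c.e. set of tuples of natural numbers is the halting set of a counter machine [Minsky, 1967]. The first-order theory of the ordered field of reals is decidable [Tarski, 1951]. So is that of $(\mathbb Z,+,<)$ [Presburger, 1929].

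## 3 Which Error Bounds Can Be Computed?

We ask for a bound $\mathcal A(\Phi)$ with two properties.

> *Postulate 1:* An algorithm computes the rational number $\mathcal A(\Phi)$ from the weights, and $\mathcal A(\Phi)\ge\gamma_\Phi(\alpha)$ for every network.
>
> *Postulate 2:* For each choice of layer widths there is a function $F:[0,\infty)\to[0,\infty)$ with $\mathcal A(\Phi)\le F(\gamma_\Phi(\alpha))$.

Layerwise bounds satisfy Postulate 1. Postulate 2 is a very weak form of tightness, since $F$ may grow arbitrarily fast.

### 3.1 Zero and Infinite Leakage

In the two extreme cases both postulates can be met, with $F$ the identity.

**Theorem 1 (Computable Constants).** For $\alpha\in\{0,\infty\}$, the constant $\gamma_\Phi(\alpha)$ is an integer and can be computed from the weights of $\Phi$.

**Proof.** In both cases integer trains have integer traces. Choose an integer $D\ge1$ such that $D/w\in\mathbb Z$ for all nonzero first-layer weights $w$. By Lemma 1(a), the first-layer outputs depend only on how the values of $\bar\eta$ compare with the points of $\frac1D\mathbb Z$.

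Replace each value outside this grid by the midpoint of its grid cell. This map is monotone and commutes with adding 1. Applied to the traces of $\eta$ and $\eta+\nu$, it therefore preserves $\|\nu\|\le1$ as well as all outputs. So we may assume that all input amplitudes lie in $\frac1{2D}\mathbb Z$.

At each spike time, record the potentials for both inputs, the trace of $\nu$, and the trace of the output difference. These numbers have explicitly bounded size and denominator, so they form a finite set of states. Whether one state can follow another is a sentence about $(\mathbb Z,+,<)$, obtained by quantifying over the scaled input amplitudes and the outputs. Hence the reachable states can be computed. The constant is the largest modulus of their last coordinate. ∎

From now on, $0<\alpha<\infty$. None of the weights constructed below depends on $\alpha$.

### 3.2 Spike Train Monitors

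A *signal of depth $\ell$* is a rational linear combination of outputs of layers $1,\dots,\ell$. By Lemma 1(b), neurons with a single weight 1 relay outputs unchanged. Hence such a signal can serve as the input of a neuron in layer $\ell+1$. We insert relays without further mention.

A signal is *bounded* if we have an explicit bound on its amplitudes that holds for all network inputs. Jumps have modulus less than 2. So a neuron whose input is a bounded signal has a bounded output and a bounded jump train.

The first layer splits the single input into independent *channels*. The proof is in Appendix A.

**Lemma 2 (Channels).** For integers $n,K\ge1$ there are a first layer with $2n+1$ neurons and bounded integer signals $\chi_1,\dots,\chi_n$ of depth 1 with the following property. For any integer trains $\psi_1,\dots,\psi_n$ of norm at most $K$, some input $\eta$ with $\|\eta\|<1/2$ produces $\chi_j=\psi_j$ for all $j$. Its spike times are those of the $\psi_j$ taken together. Sufficiently small changes of the times and amplitudes of $\eta$ move the channel spikes accordingly and leave their amplitudes unchanged.

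A *control graph* is a finite directed graph without loops, with vertex set $Q$ and distinct vertices $q_0,q_*$. We require that no edge enters $q_0$, no edge leaves $q_*$, and there is no edge $q_0\to q_*$. To this graph we assign a restart channel $\kappa$ and channels $\zeta_q$ for $q\ne q_0$. For $h:Q\to\mathbb Q$ put

$$\partial h:=\sum_{q\ne q_0}\big(h(q)-h(q_0)\big)\zeta_q .$$

The channels *follow* a walk $q_0,q_1,q_2,\dots$ with times $t_1<t_2<\cdots$ on an interval if, on that interval,

$$\zeta_q=\sum_i\big(\mathbf 1_{\{q\}}(q_i)-\mathbf 1_{\{q\}}(q_{i-1})\big)\delta_{t_i}\qquad(q\neq q_0).$$

Then $\partial h$ has amplitude $h(q_i)-h(q_{i-1})$ at $t_i$. Each train on the right alternates between $+1$ and $-1$, and so has norm at most 1.

A *checker* is a neuron in layer 2, specified by $d:Q\to\mathbb Q$, $P:Q\to\mathbb Z$ and $\varphi\in\{0,\frac13\}$. Its input is

$$\partial(d+P)-(M+\varphi)\kappa ,$$

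where the integer $M$ exceeds the amplitude bound of $\partial(d+P)$ by at least 1. Its *error signal* is its output minus $\partial P$. By Lemma 1(c), a positive spike of $\kappa$ forces $u\le0$ and a negative one forces $u\ge0$. Whenever $\kappa$ and the error signal vanish,

$$o=\partial P,\qquad J=\partial d.\tag{3}$$

A *monitor* is built from a control graph and a finite set of bounded signals, its *constraints*. Let $\mathrm{Pre}(q)$ be the set of predecessors of $q$. The monitor contains the following checkers with $\varphi=\frac13$, which we call *latches*.

| Type | $d$ | $P$ |
|---|---|---|
| L1, one for each $q\ne q_0$ | $\mathbf 1_{\{q\}}$ | $0$ |
| L2 | $1-\mathbf 1_{\{q_0\}}$ | $0$ |
| L3, one for each $q\neq q_0$ | $1-\mathbf 1_{\mathrm{Pre}(q)\cup\{q_0\}}$ | $1-\mathbf 1_{\mathrm{Pre}(q)\cup\{q\}}$ |
| L4, the neuron $f$ | $\mathbf 1_{\{q_*\}}$ | $\mathbf 1_{\{q_0\}}$ |

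Scale the constraints and the error signals of the latches to integer signals $E_0,E_1,\dots$ with a common integer amplitude bound $R$. Put $E:=\sum_i(R+1)^iE_i$. Then $E(t)=0$ only if all $E_i(t)=0$, because the first nonzero $E_i(t)$ is not divisible by $R+1$.

Finally, the monitor has two neurons $a,b$ in the layer following the depth of $E$, with inputs

$$(M+\tfrac12)\kappa+E\qquad\text{and}\qquad(M+\tfrac12)\kappa-E .$$

Here the integer $M$ exceeds the amplitude bound of $E$ by at least 1. The monitor *accepts at time $t$* if $u_a(t)$, $u_b(t)$ and $u_f(t)$ are all positive.

The pair $a,b$ acts as a seal. An error of either sign makes one of the two potentials nonpositive, and only a restart makes both positive again. Appendix B proves the following.

**Lemma 3 (Monitor).**

(a) Suppose that, for some network input, the monitor accepts at time $t$. Then there is $t_0<t$ with $\kappa(t_0)>0$ such that, on $(t_0,t]$, the channel $\kappa$ and all constraints vanish and the channels follow a walk from $q_0$ to $q_*$. Moreover, $u_a(t),u_b(t)<e^{-\alpha(t-t_0)}$.

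(b) Suppose that on $(-\infty,t_*]$ the channel $\kappa$ consists of three spikes with amplitudes $3,-1,4$, the last at $t_0$, and that the channels follow a walk from $q_0$ to $q_*$ with times $t_1<\dots<t_*$ later than $t_0$. Suppose also that all constraints vanish on $(t_0,t_*]$. Let $\beta_1,\beta_2$ be the decay factors over the two gaps of $\kappa$, and let $\lambda=e^{-\alpha(t_*-t_0)}$. Then the monitor accepts at $t_*$, with

$$u_a(t_*)=u_b(t_*)=\lambda\Big(1-\frac{\beta_2(1-\beta_1)}2\Big),\qquad u_f(t_*)=1-\frac{\lambda(1-\beta_2)}3.\tag{4}$$

### 3.3 Counting by Leakage

In the variable $\tau=e^{\alpha(t-t_0)}$, the rescaled potential $\tau u$ is constant between spikes. Three jumps $v,-2v,v$ at $\tau_1<\tau_2<\tau_3$ change it by $(\tau_1-2\tau_2+\tau_3)v$. Without leakage these jumps would cancel. With leakage they store a real number, determined by the timing, in several neurons at once. This allows a monitor to check counter computations. It can also check that a computed amount of decay has taken place.

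Let $S_0,S_1,\dots$ be a standard effective enumeration of the c.e. sets of pairs $(m,n)$ of positive integers with $\frac12\le\frac mn\le\frac34$. The following lemma is proved in Appendix C.

**Lemma 4 (Verifier).** From $N$ and the amplitude bounds of the channels, one can compute a family of checkers and a monitor $V_N$ whose constraints are their error signals. The control graph and the number of neurons do not depend on $N$, and $a,b$ lie in layer 3. Put $Y:=u_a+u_b+u_f$.

- (a) If $V_N$ accepts at time $t$, then $u_a(t),u_b(t)<m/n$ for some $(m,n)\in S_N$.
- (b) For every $(m,n)\in S_N$ and $\varepsilon>0$, there are channel trains of norm at most 8 with $Y(t_*)>1+2m/n-\varepsilon$ at their last spike time $t_*$.
- (c) If $S_N\ne\emptyset$, there are channel trains of norm at most 8, with distinct spike times at least $\ln(5/4)/\alpha$ apart, such that $V_N$ accepts at the last of these times. Acceptance persists under sufficiently small changes of these times.

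## 4 Additive Spike Errors and Uncomputable Resonance

We first determine which constants above 2 occur.

**Theorem 2 (Characterization of the Optimal Constants).** Let $0<\alpha<\infty$. For every network $\Phi$, the constant $\gamma_\Phi(\alpha)$ is left-c.e. and does not depend on $\alpha$. Conversely, there is a fixed choice of four layer widths such that every left-c.e. number greater than 2 equals $\gamma_\Phi(\alpha)$ for a network with these widths.

**Proof.** *Necessity.* Fix a number of spike times, and fix integer output amplitudes for all neurons under both inputs $\eta$ and $\eta+\nu$. The unknowns are the input amplitudes and the decay factors in $(0,1)$ between consecutive times. By Lemma 1(a), polynomial inequalities in these unknowns express that the chosen outputs are correct, that $\|\nu\|\le1$, and that the output distance exceeds a given rational. Their solvability is decidable and does not involve $\alpha$. Running through all choices enumerates the rationals below $\gamma_\Phi(\alpha)$.

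*Construction.* Let $2y>2$ be left-c.e. Put

$$k:=\lceil y\rceil-1\ge1,\qquad\theta:=\frac{y-k}2\in\big(0,\tfrac12\big].$$

Choose rationals $w\in(0,\theta/5)$ and $w'\in(y-\frac52w,\ y-2w)$. Define $z$ by

$$y=w'+w(1+2z).$$

Then $z\in(\frac12,\frac34)$ is left-c.e. Hence there is $N$ with $S_N=\{(m,n):\frac12\le\frac mn<z\}$.

Take an integer $K\ge\max(8,w'/w)$. Use Lemma 2 to provide the channels of $V_N$ and one more channel $\chi$. Add a neuron $g$ in layer 2 with input $\chi/K$. The output neuron, in layer 4, receives

$$w'J_g+w(J_a+J_b+J_f),$$

whose trace is $w'u_g+wY$. The widths do not depend on $y$.

*Upper bound.* If $V_N$ accepts, then $Y<1+2z$ by Lemma 4(a). Otherwise one of the three potentials is nonpositive, and $Y<2<1+2z$. By oddness,

$$|Y|<1+2z<\tfrac52\quad\text{for all inputs and times.}\tag{5}$$

So the input of the output neuron has norm at most $y$. Lemma 1(d) and (2) give $\gamma_\Phi(\alpha)\le2y$.

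*Lower bound.* Let $0<\varepsilon<y-k$. By Lemma 4(b), choose the channel trains of $V_N$ such that

$$wY(t_*)>w(1+2z)-\varepsilon/2.\tag{6}$$

Since $0<y-k-\varepsilon<k$, there is $t'<t_*$ with $ke^{-\alpha(t_*-t')}=y-k-\varepsilon$. Choose an integer $n_1$ with $|w'n_1/K-(k+\theta)|\le w$. Then choose $t''<t_*$ and an integer $n_2$ such that $\chi=n_1\delta_{t'}+\delta_{t''}+n_2\delta_{t_*}$ satisfies

$$w'-\varepsilon/2<w'\bar\chi(t_*)/K<w'.\tag{7}$$

This is possible because the numbers $n_2+e^{-\alpha(t_*-t'')}$ are dense in $\mathbb R$. Before $t_*$ we have

$$0\le w'\bar\chi/K\le k+\theta+2w<y-3w<w'.$$

Thus $\|\chi\|<K$, the neuron $g$ never fires, and $u_g=\bar\chi/K$. By Lemma 2, an input $\eta$ with $\|\eta\|<1/2$ produces all these channel trains.

We claim that $\Phi(\eta)=o$, where $o:=k\delta_{t'}+k\delta_{t_*}$. Consider the corresponding potential $w'u_g+wY-\bar o$.

- Before $t'$, its modulus is less than $4w<1$.
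- On $[t',t_*)$, it differs from $\theta e^{-\alpha(t-t')}$ by less than $5w<\theta$. So it has modulus less than 1 and is positive at $t'$.
- At $t_*$ we have $\bar o(t_*)=y-\varepsilon$, so the potential lies in $(0,\varepsilon)$ by (5), (6) and (7).

Lemma 1(a) proves the claim. By (2), $\gamma_\Phi(\alpha)\ge2(y-\varepsilon)$, and $\varepsilon$ was arbitrary. ∎

For example, let $\mathcal H\subseteq\{1,2,\dots\}$ be the halting set. Then $2+\sum_{i\in\mathcal H}4^{-i}\in(2,3)$ is the optimal constant of one particular network. No algorithm approximates this constant to arbitrary prescribed accuracy.

The inputs in this proof have very short gaps, so that the computation ends before $u_a$ and $u_b$ have decayed too far. With slow inputs these potentials become tiny. Their signs survive, however, and a second monitor can read them.

**Theorem 3 (Undecidability for Sparse Inputs).** From a Turing machine $\mathcal M$ one can compute a five-layer network $\Phi$, with widths independent of $\mathcal M$, such that the following holds for every $0<\alpha<\infty$.

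- (a) If $\mathcal M$ does not halt, then $\Phi(\eta)=0$ for all inputs, so $\gamma_\Phi(\alpha)=0$.
- (b) If $\mathcal M$ halts, then $\Phi(\eta)\neq0$ for an input with $\|\eta\|<1/2$ whose spikes are more than $1/(5\alpha)$ apart. This persists under all sufficiently small changes of its times and amplitudes. In particular, $\gamma_\Phi(\alpha)\ge2$.

**Proof.** Compute $N$ such that $S_N=\{(1,2)\}$ if $\mathcal M$ halts and $S_N=\emptyset$ otherwise. Use Lemma 2 with $K=20$ to provide channels for $V_N$ and for a second monitor, whose objects we mark by primes. Its control graph is $q_0'\to q_1'\to q_*'$, and its constraints are

$$J_f+\zeta'_{q_1'},\qquad J_a+\zeta'_{q_*'},\qquad J_b+\zeta'_{q_*'}.$$

These have depth 3, so $a',b'$ lie in layer 4. Along the walk $q_0',q_1',q_*'$, the constraints vanish exactly when $(a,b,f)$ make the jumps

$$(0,0,-1)\quad\text{and then}\quad(-1,-1,+1)\tag{8}$$

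at its two steps, and no others. The output neuron, in layer 5, receives $\frac12(J_{a'}+J_{b'}+J_{f'})$. The trace of this input is $Y'/2$, where $Y'=u_{a'}+u_{b'}+u_{f'}$.

(a) Suppose the output neuron fires. At its first spike, $|Y'|\ge2$, and by oddness we may assume $Y'\ge2$. Each potential is less than 1, so all three are positive and the second monitor accepts. By Lemma 3(a), the jumps of $(a,b,f)$ after its restart time $t_0'$ begin with (8). A jump of $-1$ is possible only from a positive potential, and decay preserves signs. So $V_N$ accepts at $t_0'$. By Lemma 4(a), $S_N\ne\emptyset$, and $\mathcal M$ halts.

(b) Take the trains of Lemma 4(c). Append five events, each $\ln(5/4)/\alpha>1/(5\alpha)$ after the preceding one. The first three are spikes $3,-1,4$ on $\kappa'$. The last two are the steps of the walk $q_0',q_1',q_*'$, accompanied by spikes $+6$ and $-6$ on $\kappa$. All channel trains have norm at most 20.

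At the last two events, $a$, $b$ and $f$ receive integer inputs. By Lemma 1(c,e), their signs pass from $(+,+,+)$ to $(+,+,-)$ and then to $(-,-,+)$. Their jumps are therefore (8). Now (4) applies to the second monitor with $\beta_1=\beta_2=\frac45$ and $\lambda=\frac{16}{25}$, and gives

$$Y'=2\cdot\tfrac{16}{25}\cdot\tfrac{23}{25}+1-\tfrac{16}{375}>2.$$

Hence the output neuron cannot have remained silent.

Lemma 2 supplies the input $\eta$. Small changes of $\eta$ only move the event times. Then $V_N$ still accepts, the jumps (8) are unchanged, and $Y'>2$ by continuity of (4). Finally, a nonzero integer train has norm at least 1, so $\|\Phi(\eta)-\Phi(-\eta)\|\ge2$. ∎

**Corollary 1 (No Computable Bound Is Tight).** Let $0<\alpha<\infty$. There is a fixed choice of six layer widths such that every bound $\mathcal A$ satisfying Postulate 1 is unbounded on the networks with these widths and $\gamma_\Phi(\alpha)=0$. Hence Postulates 1 and 2 are incompatible.

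**Proof.** Use the widths of Theorem 3, followed by one more neuron. Suppose that $\mathcal A$ is at most an integer $R\ge1$ on all such networks with constant 0. Give the last neuron the weight $R$. By Lemma 1(b), this multiplies the output by $R$. So the constant is 0 if $\mathcal M$ does not halt and at least $2R$ if it does. Testing $\mathcal A\le R$ would decide the halting problem. ∎

The proof compares only the inputs $\pm\eta$ of Theorem 3(b). So the conclusion also holds for bounds that need only be valid on inputs of norm at most $1/2$ with gaps of at least $1/(5\alpha)$.

## 5 Evaluation

We illustrate the seal on the last five events in the proof of Theorem 3. The values are calculated from the recursion with decay factor $4/5$ and rounded to three decimals.

| Event | $u_{a'}$ | $u_{b'}$ | $u_{f'}$ | $Y'$ |
|---|---|---|---|---|
| $\kappa'=3$ | 0.500 | 0.500 | 0.000 | 1.000 |
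| $\kappa'=-1$ | −0.100 | −0.100 | 0.333 | 0.133 |
| $\kappa'=4$ | 0.920 | 0.920 | −0.067 | 1.773 |
| $q_0'\to q_1'$ | 0.736 | 0.736 | −0.053 | 1.419 |
| $q_1'\to q_*'$ | 0.589 | 0.589 | 0.957 | 2.135 |

The output neuron fires in the last row, where $Y'$ first exceeds 2.

Suppose instead that a violated constraint gives $E'>0$ in the fourth row. Then $u_{b'}$ drops to $-0.264$, and without further errors the last row has $Y'\approx1.335$. An opposite error $E'<0$ in the last row does not repair this. It raises $u_{b'}$ to $0.789$ but lowers $u_{a'}$ to $-0.411$, and the output stays silent.

## 6 Outlook and Conclusion

For a single neuron, passing from zero to positive finite leakage changes the Lipschitz-style constant by a bounded factor. For networks it changes the nature of the constant. Without leakage it is a computable integer, while with leakage it can be any left-c.e. number above 2. The network bound of Moser and Lunglmayr may well be sharpened on particular classes of networks. By Corollary 1, no computable refinement is comparable to the optimal constant on all of them.

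Our constructions rely on exact weights, exactly simultaneous transmission, and spike times that range over a continuum. The widths are fixed but large, and the weights and the timing tolerance depend on the instance. The results therefore do not cover typical trained weights, a prescribed noise level, or a fixed clock. We also leave open which constants in $[1,2]$ occur, and whether the constant is computable for two or three layers.

## Appendix A: Proof of Lemma 2

Let $B=2K+2$. Give neuron $i\in\{0,\dots,2n\}$ the weight $w_i=2B^{2n-i}$, and call its output $o_i$ and its potential $u_i$. Put

$$\xi_i:=o_{i-1}-Bo_i,\qquad\chi_j:=\xi_{2j}-\xi_{2j-1}.$$

From $u_i=w_i\bar\eta-\bar o_i$ we obtain

$$\bar\xi_i=Bu_i-u_{i-1}.\tag{9}$$

Thus $\|\xi_i\|<B+1$ for every input. Amplitudes are at most twice the norm, so those of $\chi_j$ are bounded by $4(B+1)$.

Now let $t_1<t_2<\cdots$ be the spike times of the $\psi_j$. We define candidate outputs first and the input afterwards. Choose the integer amplitudes of $\xi_{2j-1}$ successively so that $(-1)^k\bar\xi_{2j-1}(t_k)\in[K,K+1)$, and put $\xi_{2j}=\xi_{2j-1}+\psi_j$. Then

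$$0\le(-1)^k\bar\xi_i(t_k)<2K+1\quad\text{for all }i,k.$$

As the traces alternate in sign, also $(-1)^k\xi_i(t_k)\ge0$. Put $o_{2n}=0$ and $o_{i-1}=Bo_i+\xi_i$. Then $(-1)^ko_i(t_k)\ge0$.

Define $\eta$ by $w_0\bar\eta(t_k)=\bar o_0(t_k)+(-1)^k/2$. The functions $u_i:=w_i\bar\eta-\bar o_i$ satisfy (9), and induction on $i$ gives

$$0<(-1)^ku_i(t_k)<1.\tag{10}$$

By Lemma 1(a), the $o_i$ are the actual outputs. Since $2\bar\eta=u_{2n}$, we have $\|\eta\|<1/2$, and $\eta$ has a nonzero spike at each $t_k$. The strict inequalities (10) persist under small changes of the times and input amplitudes when the output amplitudes are kept fixed. ∎

## Appendix B: Proof of Lemma 3

(a) Let $t_0\le t$ be the last time at which $\kappa$ or $E$ has a spike. It exists because $u_a(t)\neq0$. The neurons $a,b$ receive no input on $(t_0,t]$. So both potentials are positive at $t_0$, and both are less than $e^{-\alpha(t-t_0)}$ at $t$.

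If $\kappa(t_0)<0$, both inputs at $t_0$ are at most $-1$. If $\kappa(t_0)=0$, then $E(t_0)\ne0$ and one input is at most $-1$. Either case contradicts Lemma 1(c), so $\kappa(t_0)>0$.

Every latch now has $u(t_0)\le0$ and obeys (3) on $(t_0,t]$. By Lemma 1(e), the sum of the amplitudes of $\partial d$ over $(t_0,s]$ equals $\lceil u(s)\rceil\in\{0,1\}$. Let $Z_q(s)$ be the sum of the amplitudes of $\zeta_q$ over this interval. The latches L1 and L2 give

$$Z_q(s)\in\{0,1\},\qquad\sum_{q\ne q_0}Z_q(s)\le1 .$$

Let $q(s)$ be the vertex with $Z_q(s)=1$, or $q_0$ if there is none. Since $d(q_0)=0$, every latch satisfies $\lceil u(s)\rceil=d(q(s))$. In particular, $u_f(t)>0$ implies $q(t)=q_*$, and hence $t_0<t$. By Lemma 1(e), it also implies $u_f\ne0$ on $[t_0,t]$.

It remains to show that $q(s)$ moves along edges. A move into $q\ne q_0$ from a vertex outside $\mathrm{Pre}(q)$ would make the L3 latch of $q$ emit $-1$ while its potential is positive. A move into $q_0$ would make $f$ emit $+1$ while its potential is negative. Both contradict Lemma 1(a).

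(b) Before the first spike of $\kappa$, the latches and $a,b$ receive only integer inputs, so their potentials are zero. At a spike of $\kappa$, a potential is determined by its residue modulo 1 together with the sign forced by Lemma 1(c). As $E$ is an integer signal, the three spikes produce the potentials

$$a,b:\quad \frac12,\ \ -\frac{1-\beta_1}2,\ \ 1-\frac{\beta_2(1-\beta_1)}2;\qquad\qquad\text{latches}:\quad 0,\ \ \frac13,\ \ -\frac{1-\beta_2}3 .$$

We show that the latches then make no errors. With the output $\partial P$, the potential of a latch would lie in $(0,1)$ when $d=1$ and in $(-1,0)$ when $d=0$. By Lemma 1(a), it suffices to check that along an edge $r\to r'$, an increase of $P$ implies $d(r')=1$ and a decrease implies $d(r')=0$.

For L1 and L2, $P$ is constant. For the L3 latch of $q$, an increase means $r'\notin\mathrm{Pre}(q)$, and $r'\neq q_0$ because no edge enters $q_0$. So $d(r')=1$. A decrease means $r\notin\mathrm{Pre}(q)$, so $r'\neq q$, and therefore $r'\in\mathrm{Pre}(q)$ and $d(r')=0$. For L4, $P$ changes only on the first edge, where it decreases and $r'\ne q_*$.

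Thus $E=0$ on $(t_0,t_*]$. The potentials of $a,b$ only decay. That of $f$ decays and jumps by $+1$ at $t_*$. This gives (4). ∎

## Appendix C: Proof of Lemma 4

### C.1 Programs

A *program* is a finite directed multigraph of locations, with a start and an end. It acts on variables $x_1,\dots,x_r$, which are initially zero. Each edge carries an instruction: either $\mathrm{add}(j,c)$, which adds a nonzero rational $c$ to $x_j$, or $\mathrm{test}(j)$ with $j\ge3$. A path from start to end is a *run* if $x_j\ge0$ at each $\mathrm{test}(j)$.

We represent a counter with value $i$ by two variables with values $i-\frac12$ and $\frac12-i$. Testing the first certifies $i\ge1$, and testing the second certifies $i=0$. So programs simulate nondeterministic counter machines, and every successful test has $x_j\ge\frac12$.

The program $\Pi_N$ works as follows.

1. Its first two instructions load $N$ into a counter. It then initializes the other counters to zero.
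2. It guesses $m$ and $n$ by incrementing two counters.
3. On copies of $N,m,n$ it runs a fixed counter machine that halts exactly when $(m,n)\in S_N$.
4. It repeats the following any number $k\ge1$ of times: add $m$ to $x_1$ and $-n$ to $x_2$ in unit steps, restoring $m,n$ by means of an auxiliary counter.

Only the first two constants depend on $N$, and all others have modulus at most 1. On every path $x_1\ge0$, and every run ends with

$$(x_1,x_2)=(km,-kn),\qquad(m,n)\in S_N,\quad k\ge1.\tag{11}$$

One pass of step 4 takes $O(m)$ instructions, since $n\le2m$. The earlier steps do not depend on $k$. Hence there is an absolute integer constant $C\ge1$ with the following property. For each $(m,n)\in S_N$ and all sufficiently large $k$, some run with result (11) has length at most $Ckm$ and satisfies $|x_j|\le Ckm$ throughout. Put $\rho:=1/(100C)$.

### C.2 The Control Graph

We use checkers with $\varphi=0$, called *registers*, indexed by $1,\dots,r$ and by two further symbols $p,\hat p$. We collect their functions $d$ and $P$ into vectors, and write $\mathbf e_j$ for the unit vectors. For a restart time $t_0$, put $\tau=e^{\alpha(t-t_0)}$ and $U_j=\tau u_j$.

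The *rest vertices* are the locations of $\Pi_N$, one midpoint for each instruction, and one more vertex $q_1$. There are edges from $q_0$ to $q_1$ and from the end location to $q_*$. We set

$$(d,P)=\begin{cases}(0,0)&\text{at }q_0,\\(-\rho\mathbf e_1,\ 0)&\text{at rest vertices},\\(-\rho\mathbf e_1+\rho\mathbf e_2,\ \mathbf e_1+\mathbf e_2)&\text{at }q_*.\end{cases}$$

Rest vertices are connected by *slides*. A slide has a rational direction $v$ with $|v_j|\le\frac14$, and signs $\sigma_j\in\{0,\pm1\}$ with $\sigma_j=0$ whenever $v_j=0$. We call register $j$ *tested* if $\sigma_j\ne0$. The slide is a path of three edges, passing through a new vertex $q^+$ and then a new vertex $q^-$, where

$$d(q^\pm)=-\rho\mathbf e_1\pm v,\qquad P_j(q^-)=-\sigma_j,\qquad P_j(q^+)=\begin{cases}-\sigma_j&\text{if }\sigma_jv_j<0,\\0&\text{otherwise.}\end{cases}$$

Suppose the slide is traversed at $\tau'<\tau''<\tau'''$ without register errors. By (3), the jumps are $v,-2v,v$, so

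$$U\mapsto U+sv,\qquad s=\tau'-2\tau''+\tau'''.\tag{12}$$

On the last edge register $j$ emits $\sigma_j$. By Lemma 1(a), the slide therefore certifies $\sigma_jU_j\ge0$ at its end.

Conversely, no register error occurs if $\tau'>1$ and the values prescribed by (12) satisfy the following conditions:

- (S1) All $|U_j|<\frac14$ before and after the slide.
- (S2) Each tested register has $|U_j|<|v_j|$ before the slide and $\sigma_jU_j>0$ after it.

Indeed, with $U_j$ the value before the slide, the two intermediate potentials are

$$U_j/\tau'+v_j\qquad\text{and}\qquad U_j/\tau''-(2-\tau'/\tau'')v_j .$$

Both have modulus less than $\frac34$. For a tested register they have the signs of $v_j$ and $-v_j$. The output $-\sigma_j$ is prescribed at whichever of these two events has the sign $-\sigma_j$. So Lemma 1(a) applies at all three events.

From $q_1$ to the start location we put a slide with $v=\frac14\mathbf e_{\hat p}$ and no tests. Each instruction becomes two consecutive slides through its midpoint. With $\mathbf p=\mathbf e_p+\mathbf e_{\hat p}$, they are:

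| Instruction | First direction | Certifies | Second direction | Certifies |
|---|---|---|---|---|
| $\mathrm{add}(j,c)$ | $\frac14\mathbf p$ | $\operatorname{sgn}(c)\,U_p\ge0$ | $\dfrac{\mathbf p+c\,\mathbf e_j}{4\max(1,\lvert c\rvert)}$ | $\operatorname{sgn}(c)\,U_{\hat p}\le0$ |
| $\mathrm{test}(j)$ | $\frac14\mathbf p$ | $U_p\ge0$ | $\frac14(\mathbf p+\mathbf e_j)$ | $U_p\le0$ and $U_j\ge0$ |

This is a control graph, and it does not depend on $N$. Let $V_N$ be its monitor, with the error signals of the registers as constraints.

### C.3 Proof of (a)

Suppose $V_N$ accepts at $t$, and take $t_0$ from Lemma 3(a). All registers have $U_j(t_0)\le0$. The channels then follow a walk from $q_0$ to $q_*$ without register errors. This walk describes a path of $\Pi_N$ from start to end. Let $\tau_1$ and $\tau_*$ be the values of $\tau$ at its first and last edge.

After the initial slide, $H:=U_p-U_{\hat p}$ remains constant. Let $\Delta$ be the common increment of $U_p$ and $U_{\hat p}$ in the second slide of an instruction. For $\mathrm{add}(j,c)$, the two certified inequalities give $\operatorname{sgn}(c)(\Delta-H)\le0$, so $U_j$ changes by $c\Delta\le cH$. For $\mathrm{test}(j)$ they give $\Delta\le0$, so $U_j$ does not increase. The first edge lowers $U_1$ by $\rho\tau_1$. By induction, at every program location

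$$U_1\le Hx_1-\rho\tau_1,\qquad U_j\le Hx_j\quad(2\le j\le r).\tag{13}$$

On the last edge, $U_2$ rises by $\rho\tau_*$, and registers 1 and 2 emit $+1$. By Lemma 1(a) and (13), the final values of the variables satisfy

$$Hx_1\ge\rho\tau_1>\rho,\qquad -Hx_2\le\rho\tau_*.\tag{14}$$

Since $x_1\ge0$, it follows that $H>0$. Each $\mathrm{test}(j)$ certified $U_j\ge0$, so (13) gives $x_j\ge0$ there. Hence the path is a run, and (11) holds. Now (14) yields $\tau_*\ge knH/\rho>n/m$. By Lemma 3(a),

$$u_a(t),\,u_b(t)<1/\tau_*<m/n .$$

### C.4 Proof of (b) and (c)

Fix $(m,n)\in S_N$ and $h\in(1,\frac54]$. Take $k$ large and a run as at the end of C.1. Start with the spikes $3,-1,4$ on $\kappa$. They give integer inputs to the registers, so $U(t_0)=0$. Let the channels follow the walk corresponding to the run, with

$$\tau_1=h,\qquad\tau_*\ge h^3n/m,\qquad\text{and put}\quad H:=\frac{\rho h^2}{km}.$$

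We first choose the parameters $s$ of the slides, and afterwards times that realize them.

The initial slide sets $U_{\hat p}=-H$. Let $0<\mu<H/2$. For $\mathrm{add}(j,c)$, end the first slide at $U_p=\mu\operatorname{sgn}c$ and the second at $U_{\hat p}=-\mu\operatorname{sgn}c$. For $\mathrm{test}(j)$, end them at $U_p=\mu$ and $U_p=-\mu$. Then $\Delta=H-2\mu\operatorname{sgn}c$ and $\Delta=-2\mu$, respectively. As $\mu\to0$, all inequalities (13) tend to equalities.

We have $|Hx_j|\le C\rho h^2\le\frac1{64}$ and $\rho\tau_1\le\frac1{80}$. At each $\mathrm{test}(j)$ we have $Hx_j\ge H/2$. Moreover $|U_p|,|U_{\hat p}|<2H$, and for large $k$ this is less than every nonzero $|v_p|$ and $|v_{\hat p}|$. So for small $\mu$, conditions (S1) and (S2) hold for all slides.

The first edge only sets $u_1=-\rho$ and causes no error. After the last edge, as $\mu\to0$, $U_1$ tends to $\rho(h^2-h)>0$, and $U_2$ is at least $\rho(h^3-h^2)n/m-o(1)>0$. Both potentials are less than $\frac14+\rho<1$, so the prescribed outputs $+1$ are correct. Thus no register errs, and Lemma 3(b) applies.

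Each slide moves $U_p$ and $U_{\hat p}$ by less than $2H$. So $|s|<8H$, except in the two slides that load $N$, where $|s|=O(H)$ with a constant depending only on $N$. For large $k$,

$$\sum|s|\le16\,Ckm\,H+O(H)\le\tfrac14+O(H)<\tfrac13 .$$

*Fast schedule.* By (12), a slide can be performed in a $\tau$-interval of length arbitrarily close to $|s|$. So all slides fit into $(h,h+\frac13)$. Since $h^3n/m>\frac43h>h+\frac13$, we can take $\tau_*=h^3n/m$. Then $\lambda=m/(h^3n)$ in (4). Letting $h$, $\beta_1$ and $\beta_2$ approach 1 proves (b).

*Slow schedule.* Take $h=\frac54$ and $\beta_1=\beta_2=\frac45$. For each slide, let $\tau'$ be twice the value of $\tau$ at the preceding event, and put $\tau''=2\tau'$ and $\tau'''=3\tau'+s$. Take $\tau_*$ sufficiently large. As $|s|<\frac13$, consecutive values of $\tau$ have ratio at least $\frac54$, which gives the required gaps. Conditions (S1), (S2) and those for the first and last edge are finitely many strict inequalities between continuous functions of the times. They persist under small changes of the times, which proves (c).

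In both schedules $\|\kappa\|\le8$ and $\|\zeta_q\|\le1$. ∎
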